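# A short convergence proof for the weak subgradient algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper gives one short proof of the convergence theorem for the weak subgradient algorithm of Dinc Yalcin and Kasimbeyli, covering all five of their stepsize rules. The feasible set is compact and convex, the weak subgradients $(v_k,c_k)$ have bounded vector parts, and the stepsizes satisfy the original conditions. The proof follows a single auxiliary sequence, so that after one summation only linear inequalities remain. The original bounds contain $\liminf c_k$. They are recovered for all five rules when $\{c_k\}$ converges, and for one rule without this condition. For the other four, counterexamples show that the bounds are false in general, and we prove them with $\limsup c_k$. The accompanying max-relation and finite difference formula also receive short proofs, under their original hypotheses.

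**Keywords** weak subgradient · subgradient method · nonconvex optimization · stepsize rule

**Mathematics Subject Classification** 90C26 · 90C30 · 65K05

## 1 Introduction

Consider the problem

$$\min_{x\in\mathbb X} f(x),$$

where $\mathbb X\subset\mathbb R^n$ is a nonempty compact convex set of diameter $d$, such as a box, and $f:\mathbb X\to\mathbb R$ need not be convex or smooth.

For convex $f$, the analysis of subgradient methods through the squared distance to a solution is classical [14,15]. Stepsizes built from an estimate of the optimal value were studied in [1,11,12,14]. Correa and Lemaréchal [4] and Kiwiel [9] gave unified treatments of approximate subgradient methods (see also [13]).

Azimov and Gasimov [2] defined weak subgradients, which are pairs $(v,c)$ describing a cone that supports the graph of $f$. Dinc Yalcin and Kasimbeyli [6,7] used them in a projected iteration, and a further stepsize rule was considered in [5]. Their main result [6, Propositions 4, 5, 7, 8, 9] assigns a constant $B$ to each of five stepsize rules and asserts that

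$$\liminf_{k\to\infty} f(x_k)\le B+d\liminf_{k\to\infty}c_k. \tag{1}$$

All numbering and comments below refer to the preprint [6].

This statement needs a correction. Each of the five proofs in [6] derives a contradiction from the assumption that $f(x_k)-c_kd\ge B+\varepsilon$ for all large $k$. What such an argument establishes is

$$\liminf_{k\to\infty}\,\bigl(f(x_k)-c_kd\bigr)\le B. \tag{2}$$

We prove (2) for all five rules with no additional hypothesis. It implies (1) whenever $\{c_k\}$ converges, in particular for the decreasing sequences proposed in [6, Remark 8]. For the rule whose target level exceeds the optimal value, we prove (1) without this condition. For each of the other four rules, we show that (1) can fail.

The distance estimate that we use is the classical one. Lemma 1 below is the weak subgradient form of the basic estimate for $\varepsilon_k$-subgradients in [4,9], with $\varepsilon_k=c_kd$. The simplification lies in its application. The usual treatment of a dynamic stepsize, followed in [6], substitutes the stepsize throughout, bounds the resulting quadratic expression, and sums again for each rule. Here one factor of the stepsize is kept as a weight. What it weights is a convex combination of $f(x_k)-c_kd$ and the target level, from which the three dynamic cases can be read off. A related convex combination is used in [10] to update target levels for convex problems.

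Section 2 contains the definition and the max-relation, and Section 3 treats the finite difference formula. The main theorem is proved in Section 4, which uses only Definition 1 from those two sections. The counterexamples are in Section 5, and Section 6 concludes.

## 2 Weak Subdifferential

The norm is Euclidean unless stated otherwise.

**Definition 1** [2] Let $f:S\to\mathbb R$ and $\bar x\in S\subseteq\mathbb R^n$. The weak subdifferential $\partial^wf(\bar x)$ consists of the pairs $(v,c)\in\mathbb R^n\times\mathbb R_+$, called weak subgradients, such that

$$f(x)\ge f(\bar x)+\langle v,x-\bar x\rangle-c\|x-\bar x\|\qquad\text{for all }x\in S. \tag{3}$$

The next statement is [6, Theorem 4]. The proof there uses the sup-relation of Kasimbeyli and Mammadov [8] and the max formula of convex analysis. The classical Hahn–Banach extension step, written out below, is enough.

**Theorem 1** *Suppose that the directional derivative $\phi(h)=f'(\bar x;h)$ exists and is finite for all $h\in\mathbb R^n$, that $\phi$ is convex, and that $f(x)-f(\bar x)\ge\phi(x-\bar x)$ for all $x\in S$. Then $\partial^wf(\bar x)\neq\emptyset$, and there is $M>0$ such that*

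$$\phi(h)=\max\{\langle v,h\rangle-c\|h\|:(v,c)\in\partial^wf(\bar x),\ \|v\|+c\le M\}\qquad\text{for all }h\in\mathbb R^n.$$

*Proof* Put $x=\bar x+th$ in (3), divide by $t$ and let $t\downarrow0$. This gives $\langle v,h\rangle-c\|h\|\le\phi(h)$ for every weak subgradient.

Since $\phi$ is sublinear, the linear function $p(th)=t\phi(h)$ satisfies $p\le\phi$ on $\mathbb Rh$. If $p$ is linear with $p\le\phi$ on a subspace $E$, and $z\notin E$, then subadditivity gives

$$p(a)-\phi(a-z)\le\phi(b+z)-p(b)\qquad\text{for all }a,b\in E.$$

Choose $p(z)$ between the supremum of the left side and the infimum of the right side. By positive homogeneity, the linear extension satisfies $p\le\phi$ on $E+\mathbb Rz$.

After at most $n$ steps we have $v$ with $\langle v,\cdot\rangle\le\phi$ and $\langle v,h\rangle=\phi(h)$. By the last hypothesis, $(v,0)\in\partial^wf(\bar x)$. Finally, $|v_i|\le\max\{\phi(u_i),\phi(-u_i)\}$ for the coordinate vectors $u_i$, which bounds $\|v\|$ independently of $h$. □

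## 3 Approximation of Weak Subgradients

In this section the norm in (3) is the $\ell_1$ norm, as in [6, Section 3]. Fix $e\in\{-1,1\}^n$ and $c\ge0$. For $\tau,\lambda>0$, put $e^0(\tau)=0$ and $e^j(\tau)=(\tau e_1,\dots,\tau^je_j,0,\dots,0)$. Algorithm 1 of [6], which adapts the discrete gradient [3], computes

$$v_j(\tau,\lambda)=\frac{f(\bar x+\lambda e^j(\tau))-f(\bar x+\lambda e^{j-1}(\tau))}{\lambda\tau^je_j}+\frac c{e_j},\qquad j=1,\dots,n. \tag{4}$$

The following is [6, Proposition 3], with the standing hypothesis of [6, Remark 6] made explicit. The lexicographic choice in the proof is the one used in [3,6].

**Proposition 1** *Let $A\subset\mathbb R^n$ be finite and nonempty, with $A\times\{c\}\subset\partial^wf(\bar x)$. Suppose that, for all $j$ and all small $\tau>0$,*

$$f'(\bar x;e^j(\tau))=\max_{a\in A}\langle a,e^j(\tau)\rangle-c\|e^j(\tau)\|_1.$$

*Then there is $w\in A$ such that $\lim_{\lambda\downarrow0}v(\tau,\lambda)=w$ for every sufficiently small $\tau>0$.*

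*Proof* Let $w$ maximize $(a_1e_1,\dots,a_ne_n)$ lexicographically over $a\in A$. Each of the finitely many polynomials $\tau\mapsto\langle w-a,e^j(\tau)\rangle$ is zero or has a positive lowest nonzero coefficient. Hence $w$ attains all the maxima when $\tau$ is small, and

$$f'(\bar x;e^j(\tau))-f'(\bar x;e^{j-1}(\tau))=\tau^j(w_je_j-c).$$

Letting $\lambda\downarrow0$ in (4) gives $w_j$. □

## 4 Convergence of the weak subgradient method

Starting from $x_0\in\mathbb X$, the method produces an infinite sequence

$$x_{k+1}=\mathcal P_{\mathbb X}[x_k-\alpha_kv_k],\qquad (v_k,c_k)\in\partial^wf(x_k),\quad\alpha_k>0,$$

where $\mathcal P_{\mathbb X}$ is the Euclidean projection. We use the following assumption and notation.

- As in [6], $\|v_k\|\le D$ for all $k$.
- $f^*=\inf_{\mathbb X}f$. It is finite by (3) at $x_0$, so the case $f^*=-\infty$ of [6, Proposition 4] does not occur.
- The two sequences followed in the proof are

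$$F_k=f(x_k)-c_kd,\qquad m_k=F_k-\tfrac12\alpha_k\|v_k\|^2.$$

**Lemma 1** *If $\sum_k\alpha_k=\infty$, then $\liminf m_k\le f^*$.*

*Proof* Let $y\in\mathbb X$. By (3), $\langle v_k,x_k-y\rangle\ge F_k-f(y)$. The projection does not increase the distance to $y$, so

$$\|x_{k+1}-y\|^2\le\|x_k-\alpha_kv_k-y\|^2\le\|x_k-y\|^2-2\alpha_k\bigl(m_k-f(y)\bigr). \tag{5}$$

The partial sums of $\sum_k\alpha_k(m_k-f(y))$ are therefore at most $d^2/2$. They would tend to $+\infty$ if $\liminf m_k>f(y)$. Thus $\liminf m_k\le f(y)$ for every $y\in\mathbb X$. □

Table 1 lists the five rules of [6]. The three dynamic rules use a target level $\ell_k$ and have the form

$$\alpha_k=\gamma_k\frac{F_k-\ell_k}{\|v_k\|^2},\qquad 0<\underline\gamma\le\gamma_k\le\overline\gamma. \tag{6}$$

Here $v_k\ne0$ and $F_k>\ell_k$, as required for the stepsize to be defined and positive.

**Table 1** Stepsize rules and their constants

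| Rule | Conditions | $B$ |
|---|---|---|
| (a) Constant | $\alpha_k=\alpha$ | $f^*+\alpha D^2/2$ |
| (b) Diminishing | $\alpha_k\to0$, $\ \sum_k\alpha_k=\infty$ | $f^*$ |
| (c) Dynamic, high level | $\ell_k=\ell>f^*$, $\ \overline\gamma<2$ | $\ell$ |
| (d) Dynamic, low level | $\ell_k=\ell<f^*$, $\ \overline\gamma<1$ | $2f^*-\ell$ |
| (e) Dynamic, moving level | $\ell_k=\min_{j\le k}f(x_j)-\delta_k$, $\ 0<\delta_k\le\overline\delta$, $\ F_k-\ell_k>\rho>0$, $\ \overline\gamma<1$ | $f^*+\overline\delta$ |

In (e), the gap $\rho$ is the hypothesis of [6, Proposition 9]. The particular update of $\delta_k\in[\underline\delta,\overline\delta]$ prescribed there plays no role.

**Theorem 2** *Let $\mathbb X$ be compact and convex, and let $\|v_k\|\le D$ for all $k$. Under each rule of Table 1, inequality (2) holds, and*

$$\liminf_{k\to\infty}f(x_k)\le B+d\limsup_{k\to\infty}c_k. \tag{7}$$

*Inequality (1) holds under rule (c), and under the other four rules whenever $\{c_k\}$ converges.*

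Since $f(x_k)=F_k+c_kd$, inequality (2) implies (7), which is (1) when $\{c_k\}$ converges. It remains to prove $\liminf F_k\le B$ for each rule, and (1) for rule (c).

### 4.1 Proof for the constant and diminishing stepsizes

Both rules have $\sum_k\alpha_k=\infty$, and $F_k\le m_k+\alpha_kD^2/2$. Lemma 1 gives $\liminf F_k\le B$. □

### 4.2 Proof for the dynamic stepsizes

By (6),

$$m_k=\Bigl(1-\frac{\gamma_k}2\Bigr)F_k+\frac{\gamma_k}2\,\ell_k,\qquad 0<F_k-\ell_k\le\frac{D^2}{\underline\gamma}\,\alpha_k. \tag{8}$$

*Rule (c).* Since $\gamma_k<2$, we have $m_k\ge\ell>f^*$. Lemma 1 forces $\sum_k\alpha_k<\infty$, so $F_k\to\ell$ by (8). This gives both (2) and (1), with equality.

*Rules (d) and (e).* Since $\gamma_k<1$, we have $m_k\ge(F_k+\ell_k)/2$. Both rules satisfy $\ell_k\ge2f^*-B$, and hence

$$F_k\le B+2(m_k-f^*).$$

If $\sum_k\alpha_k=\infty$, Lemma 1 gives $\liminf F_k\le B$. Otherwise $F_k-\ell_k\to0$ by (8). Rule (e) excludes this, and under rule (d) it gives $F_k\to\ell<B$. □

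**Remark 1** The same inequalities give two further facts. Under rule (c), (5) shows that $\|x_k-y\|$ is nonincreasing whenever $y\in\mathbb X$ and $f(y)\le\ell$, which contains [6, Proposition 6]. Under rule (e), we have $\sum_k\alpha_k=\infty$ and $m_k\ge\ell_k\ge\inf_jf(x_j)-\overline\delta$. Lemma 1 then gives

$$\inf_jf(x_j)\le f^*+\overline\delta,$$

a bound on the best value found with no term in $c_k$.

## 5 Counterexamples

We show that (1) can fail under each of the rules (a), (b), (d) and (e). Take $f(x)=\max\{x,0\}$ and $\mathbb X=[0,1]$, so that $f^*=0$ and $d=1$.

If $s$ is an ordinary subgradient and $c\ge0$, then $(s-c,c)$ is a weak subgradient, because $-ct-c|t|\le0$ for all real $t$. We may therefore use

$$v_k=1-c_k\quad\text{if }x_k>0,\qquad v_k=-c_k\quad\text{if }x_k=0.$$

At every point visited below, these are exactly the values returned by (4) with $e=-1$, $\tau=1$ and $\lambda\le1/2$. The examples thus also apply to the way weak subgradients are computed in [6].

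**Counterexample 1** (rules (a) and (b)) Let $x_0=1$, $c_{2i}=1/2$, $c_{2i+1}=3/2$ and $\alpha_{2i}=\alpha_{2i+1}=a_i\in(0,1]$. Then $v_k=(-1)^k/2$, so $x_{2i}=1$ and $x_{2i+1}=1-a_i/2$.

For $a_i=\alpha$, inequality (1) reads $1-\alpha/2\le\alpha D^2/2+1/2$. Whichever bound $D\ge1/2$ is used, this is false for $\alpha<1/(1+D^2)$. For $a_i=1/(i+1)$, inequality (1) reads $1\le1/2$.

**Counterexample 2** (rules (d) and (e)) Let $x_0=0$, $\ell_k=-1/2$ and $\gamma_k=1/10$. Choose $c_k$ according to the current point as follows.

| $x_k$ | $c_k$ | $v_k$ | $F_k-\ell_k$ | $\alpha_kv_k$ | $x_{k+1}$ |
|---|---|---|---|---|---|
| $0$ | $1/22$ | $-1/22$ | $5/11$ | $-1$ | $1$ |
| $1$ | $1/4$ | $3/4$ | $5/4$ | $1/6$ | $5/6$ |
| $5/6$ | $9/8$ | $-1/8$ | $5/24$ | $-1/6$ | $1$ |

This is a run of rule (d). Since $\min_{j\le k}f(x_j)=0$, it is also a run of rule (e), with $\delta_k=\underline\delta=\overline\delta=1/2$ and $\rho=1/5$. In both cases $B=1/2$ and $\liminf c_k=1/4$, so (1) reads $5/6\le3/4$.

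## 6 Conclusion

On a compact convex set, and with bounded $\{v_k\}$, the convergence estimate (2) for all five stepsize rules follows from one summation and the relations (8). It yields the bounds stated in [6] when $\{c_k\}$ converges. For a fixed target level above $f^*$, the stated bound holds without that condition. For the remaining four rules it fails in general, and it holds with $\limsup c_k$ in place of $\liminf c_k$.
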